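# The Communication Cost of Parallelising Black-Box Particle Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle filter spread over $m$ processing elements, with $M$ particles each, is usually stabilised by moving particles between them. We study how much of this communication is unavoidable for *black-box* filters, which propagate particles forward in time by independent simulator calls and see them only through likelihood and test function values. Weights may be shared freely, and the selection rule and the estimator are arbitrary. Errors are worst case over strongly mixing, possibly time-inhomogeneous, hidden Markov models.

When $s$ stages of pairwise exchange are run once every $\tau$ steps, there is a threshold at $\tau$ of order $Ms$. For $\tau\le cMs$, a butterfly scheme has time uniform mean squared error $O(e^{C\tau/M}/(mM))$. For $\tau\ge CMs$, the optimal error is of order $m^{\Theta(1/M)}/(mM)$, as it is with no communication at all, and every unbiased likelihood estimator has relative variance exponential in the time horizon. When pairwise messages are timed adaptively, $b$ per step on average, and $M$ is fixed and large enough, the optimal error is of order $1/b$ for $me^{-c_M\sqrt{\log m}}\le b\le m$.

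## 1 Introduction

Particle filters owe their long term stability to resampling. On a parallel computer, resampling makes particles travel between processing elements (PEs), and much work has gone into reducing this traffic. Heine, Whiteley and Cemgil (2018) organise it as a butterfly of pairwise exchanges. With $m$ PEs and $N=mM$ particles, their augmented resampling filter uses $\log_2 m$ stages per time step and has time uniform mean squared error $O(\log_2(m)/N)$.

To judge such a scheme one needs to know how little communication could have sufficed. Weight degeneracy does not settle this. It shows that a particular estimator fails, and leaves open that truncated weights, signed weights or a bias correction might succeed.

In this paper we prove information-theoretic lower bounds. They hold for every filter that uses the model as a forward simulator, in the sense of Section 1.2, and concern the worst case over a standard class of strongly mixing models. We treat two scenarios:

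a) particles are exchanged at regular intervals, between adaptively chosen partners;

b) the times of the exchanges are also adaptive, and their average number is limited.

In the first scenario the critical rate is of order $1/M$ pairwise stages per time step, unless $M$ is at least of order $\log m$, in which case filtering needs no exchanges. In the second, with $M$ fixed, error $O(1/N)$ requires of order $m$ messages per step. For $M$ above a constant, both rates are attained by running the butterfly one stage at a time.

### 1.1 Parallel particle filters and their analysis

A *model* consists of a Markov chain $(X_n)_{n\ge0}$ on a measurable space, with initial law $\pi_0$ and transition kernels $(f_n)_{n\ge1}$, and of positive functions $(g_n)_{n\ge0}$, the likelihoods of a fixed observation sequence. The prediction filter and the marginal likelihood are

$$
\pi_n(\varphi):=\frac{\mathbb E\big[\varphi(X_n)\prod_{p<n}g_p(X_p)\big]}{\mathbb E\big[\prod_{p<n}g_p(X_p)\big]},
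\qquad
Z_n:=\mathbb E\Big[\prod_{p\le n}g_p(X_p)\Big].
$$

Parallel versions of the bootstrap particle filter (BPF) of Gordon et al. (1993) include the local exchange filter of Bolić et al. (2005) and the island filter of Vergé et al. (2015). Whiteley et al. (2016) introduced the $\alpha$SMC framework and derived stability from control of the effective sample size. Heine (2023) extended this to adaptive butterfly interactions between islands. Sen and Thiery (2019) obtained the time uniform Monte Carlo rate for interaction matrices with a large spectral gap. On the negative side, Heine and Whiteley (2017) showed that local exchange filters and independent filters, with their usual weights, can miss that rate when $M$ is fixed. All these results concern specified algorithms.

Two lower bounds for general methods are related to ours. Golowich et al. (2026) bound the number of particles that a myopic method needs in order to sample a path, with no constraint on communication. Hu and Wager (2023) find the minimax rate of off-policy evaluation in mixing partially observed systems, where the trajectories are given and cannot be branched or selected. We know of no earlier lower bound on communication in particle filtering that allows arbitrary selection rules and estimators.

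The main contribution of this paper is the lower bounds. The matching upper bounds adapt existing ideas, which are credited in Section 5.

### 1.2 Black-box filters and the main results

We work under two assumptions.

**Assumption A1.** $N=mM$ and $m=2^S$ for some integers $M,S\ge1$.

**Assumption A2.** For fixed $\delta>1$ and $\epsilon\in(0,1)$, the model satisfies $g_n(x)\le\delta g_n(y)$ and $f_n(x,\cdot)\ge\epsilon f_n(y,\cdot)$ for all $n,x,y$.

Assumption A2 is the regularity condition of Heine et al. (2018), except that the transition kernel may depend on time.

Let $\varphi$ be a test function with $\|\varphi\|\le1$. A *black-box filter* is any instance of Algorithm 1. It is directed by a central controller, whose decisions and estimates are arbitrary measurable functions of a random seed and of the values learnt so far.

> **Algorithm 1** Black-box filter
>
> At time $0$, each PE draws $M$ independent particles from $\pi_0$. At each time $p\ge1$:
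>
> 1. *Messages.* The controller selects ordered pairs of PEs. In each pair, the first PE sends the second any number of the particles it generated at time $p-1$. This counts as one message.
> 2. *Draws.* Each PE generates $M$ particles, in an order chosen by the controller. For each, the controller names a parent $\xi$ among the time $p-1$ particles that the PE generated or has just received. The new particle is an independent draw from $f_p(\xi,\cdot)$.
>
> As soon as a particle $\xi$ is generated at a time $p\ge0$, the controller learns $g_p(\xi)$ and $\varphi(\xi)$.

Only the movement of particles is counted as communication. The class contains the parallel filters of Section 1.1. It excludes methods that evaluate transition densities, couple simulator calls through common random numbers, or simulate past time steps again.

For $\tau\in\{1,2,\ldots,\infty\}$ and $1\le s\le S$, let $\mathcal A(\tau,s)$ be the class of black-box filters that send messages only at the *exchange times* $\tau,2\tau,\ldots$, each PE sending to at most $2^s-1$ others at a time. This covers everything that $s$ consecutive stages of pairwise communication can do. Writing $T_n$ for the estimate at time $n$, define

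$$
R(\tau,s):=\inf_{\mathcal A(\tau,s)}\ \sup_{\text{models}}\ \sup_{\|\varphi\|\le1}\ \sup_{n\ge0}\ \mathbb E\big[(T_n-\pi_n(\varphi))^2\big],
$$

where the models range over those satisfying (A2).

**Theorem 1.** *Assume (A1). There exist $c,C>0$, depending only on $\delta$ and $\epsilon$ in (A2), such that the following hold for black-box filters.*

*a) For all $\tau$ and $s$,*
$$
\frac cN\exp\Big(\frac{c\min(\tau,S)}M\Big)\le R(\tau,s)\le\frac CN\,m^{1/(1+cM)},
$$
*and the upper bound is achieved without messages.*

*b) If $\tau\ge CMs$, then $R(\tau,s)\ge c\,m^{c/M}/N$.*

*c) If $\tau\le cMs$, then $R(\tau,s)\le Ce^{C\tau/M}/N$.*

Thus one pairwise exchange every $cM$ steps gives the accuracy of a centralised BPF up to a constant. If the exchanges are a large constant factor rarer, the optimal error has the same form $m^{\Theta(1/M)}/N$ as without communication. For unrestricted exchanges, $s=S$, parts a) and c) show that $NR(\tau,S)$ is of order $\exp(\Theta(\min(\tau,S)/M))$ for all parameter values.

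The same threshold governs unbiased likelihood estimation, as required in particle Markov chain Monte Carlo. Let $V_n(\tau,s)$ be the infimum of $\sup_{\text{models}}\operatorname{Var}(T_n/Z_n)$ over the filters in $\mathcal A(\tau,s)$ that satisfy $\mathbb E[T_n]=Z_n$ for every model obeying (A2).

**Theorem 2.** *Assume (A1). There exist $c,C>0$, depending only on $\delta$ and $\epsilon$ in (A2), such that the following hold for black-box filters and all $n\ge1$.*

*a) If $\tau\ge CMs$, then $V_n(\tau,s)\ge c\,e^{cn/M}/N$.*

*b) If $\tau\le cMs$, then $V_n(\tau,s)\le\exp(Cne^{C\tau/M}/N)-1$.*

In case a), a bounded relative variance therefore needs at least of order $n/\log N$ particles on *each* PE. In case b) with $s=1$, of order $n$ particles *in total* are enough.

Finally, let $R_b$ be defined like $R(1,2^0)=R(1,1)$, but with the infimum restricted to filters that satisfy, for every model and test function,

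$$
\limsup_{n\to\infty}\ \frac1n\,\mathbb E[\text{number of messages up to time }n]\le b.
$$

Each PE may now send one message at any step, for instance when an effective sample size drops.

**Theorem 3.** *Assume (A1) and let $1\le b\le m$. There exists $c_M>0$, depending only on $M$ and on $\delta,\epsilon$ in (A2), such that for black-box filters*
$$
R_b\ge\frac{c_M}{b+m\exp(-c_M\sqrt S)}.
$$
*Conversely, there exists $C$, depending only on $\delta$ and $\epsilon$, such that $R_b\le C/(Mb)$ whenever $M\ge C$.*

For fixed $M\ge C$ and $b\ge m\exp(-c_M\sqrt S)$, it is therefore optimal, up to a constant factor, to use about $b$ PEs and ignore the rest.

Section 2 constructs the component on which all the lower bounds rest. Sections 3 and 4 apply it to periodic and to adaptively timed communication. Section 5 gives the upper bounds and completes the proofs of the theorems, and Section 6 discusses what remains open. Routine calculations are collected in the appendices.

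### 1.3 Notations

We write $\|\cdot\|$ for the supremum norm, $\operatorname{osc}$ for the oscillation and $|\cdot|$ for the Euclidean norm. A *sign* is a $\{-1,1\}$ valued random variable. The *transcript* is the seed together with the values learnt by the controller, and $\mathcal F_p$ is the $\sigma$-algebra it generates up to the end of time $p$. The messages sent at time $p$ are $\mathcal F_{p-1}$-measurable. Constants $c,C$ depend only on $\delta,\epsilon$, constants $c_M,C_M$ may also depend on $M$, and all may change between lines.

We use the following form of Le Cam's method (Tsybakov, 2009, Chapter 2), and call it the *two-point bound*. If the transcript laws under two models satisfy $\mathrm{KL}(P_0\|P_1)\le1/4$ and the targets differ by $\Delta$, then every estimator has mean squared error at least $\Delta^2/8$ under one of them. Indeed, the two errors sum to at least $\Delta^2(1-d_{\rm TV})/2$, and $d_{\rm TV}\le1/2$ by Pinsker's inequality. Applied at time $0$ to $N$ independent signs of unknown mean, it gives

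$$
R(\tau,s)\ge c/N,\qquad R_b\ge c/N. \tag{1}
$$

## 2 A trait that one PE cannot select

We construct a hidden sign that has a small effect $\eta$ on the likelihood of each of its descendants for $k$ steps. The exact filter accumulates these effects and shifts the mean of the sign by order $k\eta$. One PE observes only $kM$ descendants, so it cannot find a lineage on which the shift is typically larger than order $\eta\sqrt{kM}$. When $k$ is a large multiple of $M$, the PE falls short whatever it does.

Put

$$
a:=\frac{\delta-1}{\delta+1},\qquad \rho:=\frac{1-\epsilon}4,\qquad k:=\Big\lceil\frac{86M}{a^2}\Big\rceil,\qquad \eta:=\frac{\rho^{k-1}}2,\qquad \beta_t:=\eta\rho^{-t}\quad(0\le t<k).
$$

In all our hard models the state contains two signs $u$ and $\omega$, and

$$
g_p:=1+a\omega,\qquad \varphi:=\omega .
$$

The controller therefore sees exactly the *mark* $\omega$ of each particle.

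A *block* is an interval $I$ of $k$ consecutive times on which $(u,\omega)$ evolves as follows.

- At time $\min I$, $u$ is a fresh uniform sign, called the *trait*.
- At each later time in $I$, $u$ is multiplied by an independent sign of mean $\rho$.
- At time $\min I+t$, the mark is drawn with conditional mean $\beta_tu$.

A model *has blocks $I_1,\ldots,I_B$ before time $n$* if these are disjoint blocks in $\{1,\ldots,n-1\}$, and $u,\omega$ are fresh independent uniform signs at all other times before $n$. The state may have further coordinates, provided they do not influence $(u,\omega)$ before time $n$.

Every transition density below is a product in which at most two factors depend on the previous state, and those factors lie in $[1-\rho,1+\rho]$. Since $((1-\rho)/(1+\rho))^2\ge1-4\rho=\epsilon$, all these models satisfy (A2).

A *family* $F$ in the block $I$ consists of a particle generated at time $\min I$, its *founder*, and all descendants of the founder at times in $I$. Let $\hat u_F$ be the conditional mean of the founder's trait given $\mathcal F_{\max I}$. For a PE $j$ that sends no message at the times $I\setminus\{\min I\}$, put

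$$
\Lambda_{I,j}:=\sum_{F\text{ in }I\text{ founded on PE }j}\hat u_F^{\,2},
$$

and for any other PE put $\Lambda_{I,j}:=0$.

**Proposition 1.** *Consider a model with blocks $I_1,\ldots,I_B$ before time $n$.*

*a) Under the law of the signal weighted by $\prod_{p<n}g_p(X_p)$, the $B$ traits are independent, with a common mean $\lambda>0$ that depends only on $a,\rho,k$ and satisfies*
$$
\frac{\lambda^2}{16}\ge\frac43\eta^2kM\ge\rho^{2k}. \tag{2}
$$

*b) For any black-box filter, the traits of the founders are conditionally independent given $\mathcal F_{n-1}$, with means $\hat u_F$. For each block $I$ and each PE $j$,*
$$
\mathbb E[\Lambda_{I,j}\mid\mathcal F_{\min I-1}]\le\lambda^2/16. \tag{3}
$$

### 2.1 Information on a genealogical tree

For a given seed, the marks determine the genealogical forest. The joint probability of the marks and the hidden coordinates is the product of the transition probabilities along that forest. Conditional laws given the transcript can therefore be computed as if the forest had been fixed in advance. We use this fact throughout.

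The next lemma bounds the information gained from one new particle. It is a sequential form of the information bounds for the Ising model on a tree due to Evans et al. (2000), and is proved in Appendix A.

**Lemma 1.** *Let the vertices of a finite rooted tree carry signs $\sigma_x$. The sign of the root is uniform, and along each edge $e$ the sign is multiplied by an independent sign of mean $\rho_e\in(-1,1)$. Given the signs, each vertex $x$ independently emits a mark of mean $\beta(x)\sigma_x$, where $|\beta(x)|\le1/2$.*

*Fix a vertex $x$ and let $\mathcal G$ be generated by the marks of the other vertices. Let $Y^-$ and $Y^+$ be the conditional means of the root sign given $\mathcal G$ and given all marks. Then*
$$
\mathbb E[(Y^+)^2\mid\mathcal G]\le(Y^-)^2+\frac43\,\beta(x)^2\prod_{e}\rho_e^2,
$$
*where the product is over the path from the root to $x$.*

### 2.2 Proof of Proposition 1

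Both the law of $(u,\omega)$ and the weight factorise over the blocks, which gives the independence in a). Let $u_0,\ldots,u_{k-1}$ be the values of $u$ in one block. Integrating out the marks,

$$
\lambda=\frac{\mathbb E[u_0\prod_t(1+a\beta_tu_t)]}{\mathbb E[\prod_t(1+a\beta_tu_t)]}.
$$

Every monomial in the $u_t$ has nonnegative expectation. Keeping only the linear terms of the product, the numerator is at least $\sum_ta\beta_t\rho^t=ak\eta$. The denominator is at most $\exp(\sum_t\beta_t)\le e^{2/3}<2$. Hence $\lambda\ge ak\eta/2$.

The first inequality in (2) now follows from $k\ge256M/(3a^2)$. The second follows from $4\eta^2/3=\rho^{2k-2}/3$ and $\rho\le1/4$.

For b), the $u$ coordinates of distinct families are independent a priori, and each mark before time $n$ depends on at most one family. The posterior therefore factorises over the families, and the factor for $F$ involves only the marks in $F$.

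Now follow, draw by draw, the sum of the squared posterior means of the traits founded on PE $j$ in $I$. Stop if $j$ sends a message after time $\min I$. The sum starts at zero, and until it is stopped only draws on $j$ can change it. By Lemma 1, a draw at time $\min I+t$ increases its conditional expectation by at most $\frac43\beta_t^2\rho^{2t}=\frac43\eta^2$. There are at most $kM$ such draws, and the stopped sum dominates $\Lambda_{I,j}$. So (3) follows from (2). ∎

## 3 Periodic communication

We now make the target depend on a product of many traits. Each block costs the filter a factor $16$ in information, and each exchange recovers at most a factor $2^s$.

**Proposition 2.** *Assume (A1), let $n\ge1$, and suppose that $n<\tau$ or $\tau\ge2sk$. Then*
$$
V_n(\tau,s)\ge2^{-9}a^2\,\frac{2^{n/k}}N .
$$
*If also $N\ge\rho^{-4n}$, then*
$$
R(\tau,s)\ge2^{-14}\,\frac{2^{n/k}}N .
$$

### 3.1 The hard models

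Let $J:=\lfloor n/\tau\rfloor$. Cutting just before each exchange time divides $\{1,\ldots,n-1\}$ into at most $J+1$ intervals. Pack as many blocks as possible into these intervals, and let $B\ge0$ be their number. Then no block contains an exchange time, except possibly as its first element, and $B\ge(n-1)/k-J-1$. Under either hypothesis of Proposition 2,

$$
4B-sJ\ge\frac{4n}k-8-5sJ\ge\frac nk-8. \tag{4}
$$

For $|\theta|\le1/2$, take a model with these blocks before time $n$, and add a third sign $v$ to the state.

- At time $0$, $v$ has mean $\theta$.
- At each time $1,\ldots,n$, $v$ is multiplied by an independent sign of mean $\rho$.
- At the first time of a block, $v$ is also multiplied by the new trait.
- At time $n$, the mark has conditional mean $v/2$, and $u$ is uniform.

After time $n$ all states are drawn uniformly. By Proposition 1a),

$$
\pi_n(\varphi)=\theta D,\qquad Z_n=Z_{n-1}(1+a\theta D),\qquad D:=\tfrac12\rho^n\lambda^B, \tag{5}
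$$

and $Z_{n-1}$ does not depend on $\theta$.

Fix a filter in $\mathcal A(\tau,s)$ and let $P_\theta$ be the law of its transcript up to time $n$. Let $v_1,\ldots,v_N$ be the $v$ coordinates of the initial particles, and put $\hat v_i:=\mathbb E_0[v_i\mid\mathcal F_n]$. The trees rooted at different initial particles are conditionally independent given the transcript. Hence

$$
\frac{\mathrm dP_\theta}{\mathrm dP_0}=\mathbb E_0\Big[\prod_i(1+\theta v_i)\Bigm|\mathcal F_n\Big]=\prod_i(1+\theta\hat v_i). \tag{6}
$$

**Lemma 2.** *With $\mathcal I:=2D^2N2^{sJ-4B}$,*
$$
\mathbb E_0\Big[\Big(\sum_i\hat v_i\Big)^2\Big]=\mathbb E_0\Big[\sum_i\hat v_i^2\Big]\le\mathcal I .
$$

*Proof.* The posterior means of the $v_i$ are martingales as the transcript grows. They vanish before time $n$, and each draw at time $n$ changes only one of them. Both expectations therefore equal the expected sum of the squared increments.

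Define the *score* of a particle generated at time $p$ as the product of $\hat u_F^2$ over the families through which its lineage passes in the blocks with $\max I\le p$. Let $\Psi_p^j$ be the largest score among the parents available to PE $j$ at time $p$. This variable is $\mathcal F_{p-1}$-measurable.

By Proposition 1b), the multipliers of $v$ along the edges of the forest are conditionally independent given $\mathcal F_{n-1}$. Their mean is $\rho\hat u_F$ on the edge leading to the founder of $F$, and $\rho$ on all other edges. Apply Lemma 1 with $\beta(x)=1/2$ at time $n$ and $\beta(x)=0$ earlier. A draw at time $n$ contributes at most $\rho^{2n}/3$ times the score of its parent, so

$$
\mathbb E_0\Big[\sum_i\hat v_i^2\Big]\le\frac{\rho^{2n}M}3\,\mathbb E_0\Big[\sum_j\Psi_n^j\Big]. \tag{7}
$$

Initially $\sum_j\Psi_1^j=m$, and this sum can grow in only two ways. At an exchange time, the particles of each PE become available to at most $2^s$ PEs, so the sum grows by at most a factor $2^s$. During a block $I$, lineages remain on their PE, so the particles generated on $j$ at time $\max I$ have score at most $\Psi^j_{\min I}\Lambda_{I,j}$. By (3) and the tower property,

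$$
\mathbb E_0\Big[\sum_j\Psi_n^j\Big]\le m\,2^{sJ}(\lambda^2/16)^B .
$$

Substituting in (7) gives the bound $\frac43D^2N2^{sJ-4B}\le\mathcal I$. ∎

### 3.2 Proof of Proposition 2

Let $T_n$ be unbiased for $Z_n$. We may assume that it has finite variance under $P_0$. The density (6) is a polynomial in $\theta$ with bounded coefficients, so we can differentiate $\mathbb E_\theta[T_n]=Z_n$ at $\theta=0$. By (5),

$$
\operatorname{Cov}_0\Big(T_n,\sum_i\hat v_i\Big)=aDZ_{n-1}.
$$

At $\theta=0$ we have $Z_n=Z_{n-1}$. The Cauchy–Schwarz inequality and Lemma 2 give $\operatorname{Var}_0(T_n/Z_n)\ge a^2D^2/\mathcal I$, and (4) yields the first claim.

Suppose now that $N\ge\rho^{-4n}$. By (2) and $kB\le n-1$,

$$
\mathcal I\ge\tfrac12N\rho^{2n}(\lambda^2/16)^B\ge\tfrac12N\rho^{4n-2}\ge1 .
$$

So $\theta:=(4\mathcal I)^{-1/2}$ is at most $1/2$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ and $\mathbb E_0[\hat v_i]=0$, equation (6) and Lemma 2 give

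$$
\mathrm{KL}(P_0\|P_\theta)\le\theta^2\mathcal I=\tfrac14 .
$$

By the two-point bound, the error under one of the two models is at least $\theta^2D^2/8=2^{4B-sJ}/(64N)$. The second claim follows from (4). ∎

**Remark 1.** The bound on $R(\tau,s)$ also holds for controllers that see the whole state. Partition $4K$ labels uniformly at random into four equal classes, and replace $(u,v)$ in the state by a uniform label from the corresponding class. This changes neither (A2) nor $\pi_n(\varphi)$. Averaged over the partition, the labels seen up to time $n$ can be coupled with independent uniform labels, except with probability $N^2(n+1)^2/K$. Independent labels only enlarge the seed, and the claim follows on letting $K\to\infty$.

## 4 Adaptively timed communication

With adaptive timing, a filter could spend all its messages on a few PEs and give their particles very large scores. We therefore replace the product of the traits by the indicator of an event that is likely under the exact filter. No particle can then be much more informative than an exact sample.

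**Proposition 3.** *Assume (A1) and $1\le b\le m$. Then $R_b\ge c_M/(b+m\exp(-c_M\sqrt S))$.*

By (1), we may assume that $m$ exceeds any given constant depending on $M,\delta,\epsilon$. Fix a filter that obeys the message constraint.

### 4.1 Typical lineages require messages

The *null model* has state $(u,\omega)$ and blocks $\{ik,\ldots,(i+1)k-1\}$ for all $i\ge1$. Choose an integer $t_0$, depending only on $\lambda$, such that $\sum_{t\ge t_0}e^{-\lambda^2t/32}\le1/2$. For an integer $B\ge t_0$, define

$$
\mathcal T:=\Big\{\ell\in\{-1,1\}^B:\ \ell_1+\cdots+\ell_t\ge\tfrac34\lambda t\ \text{ for all }t_0\le t\le B\Big\}.
$$

Let $n>Bk$ be a multiple of $k$, and number the last $B$ blocks before $n$ backwards, so that $I_1$ ends at time $n-1$. Call a lineage *typical* if its vector of traits in $I_1,\ldots,I_B$ belongs to $\mathcal T$. By Proposition 1a) and Hoeffding's inequality, the weighted signal is typical with probability at least $1/2$.

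Let $\Pi_n^j$ be the largest conditional probability, given $\mathcal F_{n-1}$, that a parent available to PE $j$ at time $n$ has a typical lineage.

**Lemma 3.** *For every $B\ge t_0$ there is a multiple $n>Bk$ of $k$ such that, in the null model,*
$$
\mathbb E\Big[\sum_j\Pi_n^j\Big]\le C_Mb+me^{-B\lambda^2/8}.
$$

*Proof.* Put

$$
H_{t,j}:=e^{-3\lambda^2/8}\Big(\cosh\frac\lambda2+\sqrt{\Lambda_{I_t,j}}\,\sinh\frac\lambda2\Big).
$$

Hoeffding's lemma gives $\cosh y+x\sinh y\le e^{xy+y^2/2}$ for $|x|\le1$. Together with (3) and Jensen's inequality, this yields

$$
\mathbb E[H_{t,j}\mid\mathcal F_{\min I_t-1}]\le e^{-\lambda^2/8}. \tag{8}
$$

Call a PE *active* at a given time if it sends or receives a message. Suppose that $j$ is inactive at time $n$ and throughout $I_1,\ldots,I_t$, where $t_0\le t\le B$. Then the last $t$ families of every available parent were founded on $j$, and the one in $I_i$ satisfies $|\hat u_F|\le\sqrt{\Lambda_{I_i,j}}$. By Proposition 1b) and the exponential Markov inequality with parameter $\lambda/2$,

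$$
\Pi_n^j\le H_{1,j}\cdots H_{t,j}.
$$

Let $d_0(n)$ be the expected number of PEs active at time $n$, and $d_t(n)$ the expected number active at some time in $I_t$. Classify the PEs by their most recent activity. Whether a PE is active in $I_t$ is known before $I_{t-1}$ begins, so (8) gives

$$
\mathbb E\Big[\sum_j\Pi_n^j\Big]\le\sum_{t=0}^{t_0}d_t(n)+\sum_{t=t_0+1}^Bd_t(n)e^{-(t-1)\lambda^2/8}+me^{-B\lambda^2/8}.
$$

Each message makes two PEs active. For each $t$, the averages of $d_t(n)$ over multiples $n$ of $k$ therefore have upper limit at most $2kb$. The coefficients of the $d_t(n)$ have a sum that is bounded uniformly in $B$. Hence some $n$ satisfies the claim. ∎

### 4.2 Proof of Proposition 3

Take $n$ from Lemma 3, for a value of $B$ chosen below, and put $L:=Bk$. In the null model, the marks at time $n$ are independent uniform signs given $\mathcal F_{n-1}$, because each belongs to a new founder. Also $\pi_n(\varphi)=0$.

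The *alternative model* has the same $(u,\omega)$ dynamics before time $n$. At the times $n-L,\ldots,n-1$ its state also contains a fresh uniform vector $\ell\in\{-1,1\}^B$, which guesses the traits, and a sign $v$. At each of these times we check that:

- $\ell\in\mathcal T$;
- $\ell$ equals its previous value, unless the time is $n-L$;
- $\ell_t$ equals the new trait, if the time is $\min I_t$.

Starting from the value $1$, the sign $v$ is multiplied at each of these times by a conditionally independent sign. The multiplier has mean $\rho$ if the current checks succeed, and mean $0$ otherwise. At time $n$ the mark has conditional mean $\theta v$, where $v$ is the parent's sign and $0<\theta\le\rho$. All coordinates not specified are uniform. This model satisfies (A2).

All the checks succeed exactly when each of the $L$ guesses equals the true vector of traits and that vector lies in $\mathcal T$. So, given the $(u,\omega)$ coordinates, the mean of $v$ at time $n-1$ is

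$$
\alpha:=(\rho2^{-B})^L
$$

on a typical lineage and $0$ on any other. In particular, $\pi_n(\varphi)\ge\theta\alpha/2$ in the alternative model.

Let $P_0$ and $P_1$ be the two transcript laws. They agree before time $n$. Consider a draw at time $n$ on PE $j$, and let $\mu$ be the conditional mean of its mark under $P_1$, given the transcript so far.

Given $\mathcal F_{n-1}$, the parent's sign $v$ has mean between $0$ and $\alpha\Pi_n^j$, and the subtrees rooted at time $n-L$ are independent. Each PE sends at most one message per step, so such a subtree contains at most $K:=M2^L$ particles at time $n$. Conditioning on some of their marks multiplies the posterior by a density between $((1-\theta)/(1+\theta))^K$ and its reciprocal. If $3K\theta\le1$, this density is within $6K\theta$ of $1$. Therefore

$$
|\mu|\le\theta(\alpha\Pi_n^j+6K\theta).
$$

The divergence from a uniform sign to a sign of mean $\mu$ is $-\frac12\log(1-\mu^2)\le\mu^2$. Put $\mathcal N:=M(C_Mb+me^{-B\lambda^2/8})$. The chain rule and Lemma 3 give

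$$
\mathrm{KL}(P_0\|P_1)\le2\theta^2\alpha^2\mathcal N+72NK^2\theta^4. \tag{9}
$$

Choose $B:=\lfloor c_M\sqrt S\rfloor$, with $c_M$ so small that $\alpha^{-1}$, $K$ and $e^{B\lambda^2/8}$ are at most $m^{1/20}$ for all large $m$. Choose $\theta^2:=1/(16\alpha^2\mathcal N)$, which is at most $m^{-17/20}$. For large $m$ we then have $B\ge t_0$, $\theta\le\rho$ and $3K\theta\le1$.

The first term in (9) equals $1/8$. The second is at most $72Mm^{-3/5}$, which is below $1/8$ for large $m$. The two-point bound gives an error of at least $\theta^2\alpha^2/32=1/(512\mathcal N)$, as required. ∎

## 5 Filters that attain the bounds

Write $Q_p(x,\mathrm dy):=g_{p-1}(x)f_p(x,\mathrm dy)$, and let $\pi_p^{M,j}$ be the empirical measure of the particles generated on PE $j$ at time $p$. The two propositions of this section are proved in Appendix B.

### 5.1 A butterfly spread over time

Let $\mathbf I_d$ be the identity matrix of size $d$, and $\mathbf 1_{1/2}$ the $2\times2$ matrix with all entries $1/2$. The butterfly stages of Heine et al. (2018) are

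$$
\bar A_t:=\mathbf I_{2^{S-t}}\otimes\mathbf 1_{1/2}\otimes\mathbf I_{2^{t-1}},\qquad1\le t\le S,
$$

and we extend this sequence periodically in $t$. The stages are commuting idempotents. A product of $t$ distinct stages is doubly stochastic, with entries in $\{0,2^{-t}\}$.

Put $A_{i\tau}:=\bar A_{(i-1)s+1}\cdots\bar A_{is}$ for $i\ge1$, and $A_p:=\mathbf I_m$ at all other times.

> **Algorithm 2** Butterfly filter with $s$ stages every $\tau$ steps
>
> Set $W_0^j:=1$ and $\mu_0^j:=\pi_0$. For $p\ge1$, set
> $$W_p^j:=\sum_iA_p^{ji}W_{p-1}^i\pi_{p-1}^{M,i}(g_{p-1}),\qquad \mu_p^j:=\frac1{W_p^j}\sum_iA_p^{ji}W_{p-1}^i\pi_{p-1}^{M,i}Q_p .$$
> At each time $p\ge0$, PE $j$ draws $M$ conditionally independent particles from $\mu_p^j$. The estimates are
> $$\pi_n^N:=\frac{\sum_jW_n^j\pi_n^{M,j}}{\sum_jW_n^j},\qquad Z_n^N:=\frac1m\sum_jW_n^j\pi_n^{M,j}(g_n).$$

Algorithm 2 belongs to $\mathcal A(\tau,s)$ and is an instance of $\alpha$SMC (Whiteley et al., 2016). Rotating the starting stage was suggested, for an adaptive scheme, in the conclusions of Heine et al. (2018). Our weight estimate is a non-asymptotic relative of the collision analysis of Heine and Whiteley (2017).

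**Proposition 4.** *Assume (A1) and (A2). Put $\kappa:=\delta/\epsilon$, $\gamma:=4\kappa^4/M$ and $\Gamma:=(1+\gamma)^\tau$. If $\gamma\tau\le\frac s2\log2$, then $\mathbb E[Z_n^N]=Z_n$ and, for all $n\ge0$ and $\|\varphi\|\le1$,*
$$
\mathbb E\big[(\pi_n^N(\varphi)-\pi_n(\varphi))^2\big]\le\frac{C\Gamma}N,\qquad
\mathbb E\big[(Z_n^N/Z_n)^2\big]\le\Big(1+\frac{2\gamma\Gamma}m\Big)^{n+1}.
$$

### 5.2 Filtering without messages

Let the PEs run independent BPFs, and weight each by its last $L$ likelihood increments:

$$
\widetilde\pi_n^N:=\frac{\sum_j\widetilde W_n^j\pi_n^{M,j}}{\sum_j\widetilde W_n^j},\qquad
\widetilde W_n^j:=\prod_{p=\max(n-L,0)}^{n-1}\pi_p^{M,j}(g_p).
$$

Such truncated weights are the classical correction for population control bias in diffusion Monte Carlo (Hetherington, 1984; Umrigar et al., 1993). Awadelkarim et al. (2024) analyse their time averages, and Hu and Wager (2023) use the same balance between bias and variance.

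**Proposition 5.** *Assume (A1) and (A2). There is a lag $L$, depending only on $m,M,\delta,\epsilon$, such that for all $n\ge0$ and $\|\varphi\|\le1$,*
$$
\mathbb E\big[(\widetilde\pi_n^N(\varphi)-\pi_n(\varphi))^2\big]\le\frac CN\,m^{1/(1+cM)} .
$$

### 5.3 Proofs of the theorems

*Proof of Theorem 1.* The upper bounds are Propositions 4 and 5. For the lower bounds, note that $k\le87M/a^2$ and put $n_0:=\lfloor S/(4\log_2(1/\rho))\rfloor$. Then $N\ge\rho^{-4n}$ for all $n\le n_0$. Apply Proposition 2 with $n=\min(\tau-1,n_0)$ for a), and with $n=n_0$ for b). If this $n$ is zero, the exponent in the claimed bound is at most a constant, and (1) suffices. ∎

*Proof of Theorem 2.* Part a) is the first claim of Proposition 2. Part b) follows from Proposition 4. ∎

*Proof of Theorem 3.* The lower bound is Proposition 3. For the upper bound, let $m'$ be the largest power of two not exceeding $b$. Run Algorithm 2 on $m'$ PEs with $\tau=s=1$, which takes $m'$ messages per step. If $M\ge8\kappa^4/\log2$, Proposition 4 bounds the error by $C/(Mm')\le2C/(Mb)$. When $m'=1$, use a single BPF and Lemma 4 of Appendix B. ∎

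## 6 Conclusions

For black-box filters on strongly mixing models, the need to move particles cannot be removed by better weighting. If $M$ is small compared with $\log m$, then linear speed-up with periodic exchanges requires of order $1/M$ pairwise stages per time step, even when all weights are known centrally. For $M$ above a constant, the butterfly attains this rate, in place of the $\log_2m$ stages per step of augmented resampling, and without the factor $\log_2m$ in the error bound.

Three questions remain open. First, our hard models are time-inhomogeneous, and we do not know whether the lower bounds hold with a single transition kernel. Second, Theorem 3 is sharp in $b$ over the stated range but not in $M$, since the constant $c_M$ from the proof is exponentially small in $M$. Third, the arguments do not cover filters that simulate past steps again or share random numbers. Such filters can study one family on many PEs and may need less communication.

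## Appendix A Proofs for Section 2

*Proof of Lemma 1.* Given $\mathcal G$, the signs on the path from the root to $x$ form a Markov chain. Across an edge $e$, the probability of moving from $\sigma$ to $\sigma'$ is proportional to $(1+\rho_e\sigma\sigma')(1+z\sigma')$. Here $|z|<1$, and $1+z\sigma'$ is proportional to the likelihood of the observed marks below $e$. The conditional mean of $\sigma'$ is thus $(\rho_e\sigma+z)/(1+\rho_ez\sigma)$. As a function of $\sigma\in\{-1,1\}$, it is affine with slope

$$
\rho_e\,\frac{1-z^2}{1-\rho_e^2z^2},
$$

which is at most $|\rho_e|$ in absolute value.

The slopes multiply along the path. So the root sign $\sigma_o$ and the mark $\omega_x$ satisfy

$$
|\operatorname{Cov}(\sigma_o,\omega_x\mid\mathcal G)|\le|\beta(x)|\prod_e|\rho_e| .
$$

Since $\omega_x$ takes two values, $Y^+$ is the conditional linear regression of $\sigma_o$ on $\omega_x$. Hence

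$$
\operatorname{Var}(Y^+\mid\mathcal G)=\frac{\operatorname{Cov}(\sigma_o,\omega_x\mid\mathcal G)^2}{\operatorname{Var}(\omega_x\mid\mathcal G)} .
$$

The denominator is at least $3/4$, and $\mathbb E[Y^+\mid\mathcal G]=Y^-$. ∎

## Appendix B Proofs for Section 5

In this appendix, conditioning on the past means conditioning on all earlier particles. Fix a horizon $n$ and put $Q_{p,n}:=Q_{p+1}\cdots Q_n$, $h_p:=Q_{p,n}(1)$ and $\nu:=1-\epsilon^2$. We use two standard consequences of (A2) (see Del Moral, 2004):

$$
\sup h_p\le\kappa\inf h_p,\qquad \operatorname{osc}\big(Q_{p,n}(\varphi)/h_p\big)\le\nu^{n-p}\operatorname{osc}(\varphi). \tag{10}
$$

The first follows from $h_p=g_pf_{p+1}(h_{p+1})$. For the second, $Q_{p,n}/h_p$ is the composition of the Markov kernels $f_t(x,\mathrm dy)h_t(y)/f_t(h_t)(x)$ for $p<t\le n$. Each row of such a kernel dominates $\epsilon^2$ times any other row.

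Let $w_p$ be the vector $(W_p^j)_j$ normalised to have sum one.

**Lemma 4.** *Under (A2), for $\|\varphi\|\le1$, Algorithm 2 satisfies*
$$
\mathbb E\big[(\pi_n^N(\varphi)-\pi_n(\varphi))^2\big]\le\frac{4\kappa^2}{\epsilon^4M}\max_{p\le n}\mathbb E|w_p|^2 .
$$
*The same bound holds for a single BPF with $M$ particles, with $|w_p|=1$.*

*Proof.* Put $\Phi_p(\mu):=\mu Q_{p,n}(\varphi)/\mu(h_p)$ and $\bar\mu_p:=\sum_jw_p^j\mu_p^j$. The columns of $A_p$ sum to one, so $\Phi_p(\bar\mu_p)=\Phi_{p-1}(\pi_{p-1}^N)$ for $p\ge1$. Consequently

$$
\pi_n^N(\varphi)-\pi_n(\varphi)=\sum_{p=0}^n\frac{\pi_p^N(\psi_p)}{\pi_p^N(h_p)},\qquad \psi_p:=Q_{p,n}(\varphi)-\Phi_p(\bar\mu_p)h_p .
$$

Given the past, $\pi_p^N(\psi_p)$ has mean zero and variance at most $\|\psi_p\|^2|w_p|^2/M$. By (10), $\|\psi_p\|\le2\nu^{n-p}\|h_p\|$ and $\pi_p^N(h_p)\ge\|h_p\|/\kappa$. Minkowski's inequality and $\sum_{i\ge0}\nu^i=\epsilon^{-2}$ give the claim. ∎

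*Proof of Proposition 4.* Define vectors $x_p$ and $y_p$ by

$$
x_p^j:=W_p^j\mu_p^j(h_p),\qquad y_p^j:=W_p^j\pi_p^{M,j}(h_p).
$$

Then $x_0$ is a constant vector, $x_{p+1}=A_{p+1}y_p$ and $x_n=W_n$. Given the past, the ratios $y_p^j/x_p^j$ are independent, lie in $[1/\kappa,\kappa]$, and have mean one and variance at most $\kappa^2/M$.

Let $P$ be a doubly stochastic matrix with entries at most $u$. Then $P^{\mathsf T}P$ also has entries at most $u$. We claim that

$$
\mathbb E|Py_p|^2\le\mathbb E|Px_p|^2+\gamma u\,\mathbb E|x_p|^2, \tag{11}
$$

both for these vectors and for their versions normalised to have sum one. Without normalisation this follows by expanding the square.

With normalisation, consider $F(z):=|Pz|^2/\Sigma^2$, where $\Sigma:=\sum_jz^j$. For vectors with positive entries,

$$
\partial_j^2F=\frac{2(P^{\mathsf T}P)^{jj}}{\Sigma^2}-\frac{8(P^{\mathsf T}Pz)^j}{\Sigma^3}+\frac{6|Pz|^2}{\Sigma^4}\le\frac{8u}{\Sigma^2}.
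$$

Start from the normalised $x_p$ and multiply its coordinates by the ratios one at a time. Throughout, $\Sigma\ge1/\kappa$. By Taylor's theorem, the $j$th step increases the conditional expectation of $F$ by at most $4u\kappa^2(x_p^j)^2\kappa^2/M$. Summing over $j$ proves (11).

The next argument applies to either version of the vectors. Put $e_p:=\mathbb E|x_p|^2$ and $z_p:=\mathbb E[(\sum_jx_p^j)^2]$. The sums $\sum_jx_p^j$ form a martingale, so $z_p$ is nondecreasing. Taking $P=\mathbf I_m$ in (11) and using $|A_{p+1}y|\le|y|$ gives $e_{p+1}\le(1+\gamma)e_p$. Hence the sum of $\gamma e_q$ over a period $i\tau\le q<(i+1)\tau$ is at most $(\Gamma-1)e_{i\tau}$.

Let $p=i\tau$ and $t:=\tau\max(i+1-\lceil S/s\rceil,0)$. The vector $A_p\cdots A_{t+1}x_t$ is constant: either $t=0$, or the product $A_p\cdots A_t$ contains all $S$ stages. Its expected squared norm is $z_t/m\le z_p/m$. If $t\le q<p$ and $q$ lies in the period starting at $(i-l)\tau$, then $A_p\cdots A_{q+1}$ has entries at most $2^{-sl}$. Iterating (11) backwards from $p$ to $t$ gives

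$$
e_{i\tau}\le\frac{z_{i\tau}}m+(\Gamma-1)\sum_{l=1}^i2^{-sl}e_{(i-l)\tau}.
$$

By hypothesis $\Gamma\le2^{s/2}\le(2^s+1)/2$, so $(\Gamma-1)\sum_{l\ge1}2^{-sl}\le1/2$. Induction on $i$ gives $e_{i\tau}\le2z_{i\tau}/m$, and therefore

$$
e_p\le2\Gamma z_p/m,\qquad 0\le p\le n. \tag{12}
$$

For the normalised vectors, (12) at $p=n$ reads $\mathbb E|w_n|^2\le2\Gamma/m$. This holds for every horizon, so Lemma 4 gives the bound on the filter error.

For the unnormalised vectors with horizon $n+1$, the martingale $\sum_jx_p^j$ starts at $mZ_n$ and ends at $mZ_n^N$, which proves unbiasedness. Moreover, by (12),

$$
z_{p+1}\le z_p+\gamma e_p\le(1+2\gamma\Gamma/m)z_p .
$$

This gives the second moment bound. ∎

*Proof of Proposition 5.* Put $q:=\max(n-L,0)$, $\bar\varphi:=\varphi-\pi_n(\varphi)$ and $G:=(1+\kappa^2/M)^L$. Consider one PE and drop its index. For $q\le p\le n$, define

$$
K_p:=\frac{\prod_{t=q}^{p-1}\pi_t^M(g_t)}{\pi_q(h_q)},\qquad U_p:=K_p\pi_p^M(h_p),\qquad Y_p:=K_p\pi_p^M(Q_{p,n}\bar\varphi).
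$$

Both $U$ and $Y$ are martingales. We have $U_q\in[1/\kappa,\kappa]$, and $U_p/U_{p-1}$ has conditional variance at most $\kappa^2/M$. So $\mathbb E[U_p]\ge1/\kappa$ and $\mathbb E[U_p^2]\le\kappa^2G$.

Since $\pi_p(Q_{p,n}\bar\varphi)=0$, (10) gives $|Q_{p,n}\bar\varphi|\le2\nu^{n-p}h_p$. It follows that

$$
\mathbb E[(Y_p-Y_{p-1})^2]\le\frac{4\kappa^2\nu^{2(n-p)}}M\,\mathbb E[U_{p-1}^2],\qquad \mathbb E[Y_q^2]\le\frac{C\nu^{2(n-q)}}M,
$$

where the second bound is Lemma 4 for a single BPF. Hence $\mathbb E[Y_n^2]\le CG/M$. Also $(\mathbb E[Y_n])^2=(\mathbb E[Y_q])^2\le C\nu^{2L}/M$, because $\mathbb E[Y_q]=0$ when $q=0$.

The error of the estimator is $\sum_jY_n^j/\sum_jU_n^j$. Outside the event $E:=\{\sum_jU_n^j<m/(4\kappa)\}$, its square is at most $16\kappa^2(m^{-1}\sum_jY_n^j)^2$.

On $E$, the squared error is at most $\sum_j\pi_n^{M,j}(\bar\varphi)^2$, since the error is a convex combination of the $\pi_n^{M,j}(\bar\varphi)$. The event $E$ is contained in $E_j:=\{\sum_{i\ne j}U_n^i<m/(4\kappa)\}$, which is independent of PE $j$.

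A sum of $r$ independent copies of a nonnegative variable $U$ falls below half its mean with probability at most $\exp(-r(\mathbb EU)^2/(8\mathbb E[U^2]))$. This follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Taking $r=m-1\ge m/2$ gives $\mathbb P(E_j)\le\exp(-m/(16\kappa^4G))$. Using Lemma 4 once more, we obtain

$$
\mathbb E\big[(\widetilde\pi_n^N(\varphi)-\pi_n(\varphi))^2\big]\le\frac CM\Big(\frac Gm+\nu^{2L}+m\exp\Big(-\frac m{16\kappa^4G}\Big)\Big). \tag{13}
$$

Put $x:=\log(1+\kappa^2/M)$, $y:=-2\log\nu$ and $\zeta:=x/(x+y)$, and choose $L:=\lceil(\log m)/(x+y)\rceil$. Then

$$
G\le(1+\kappa^2)m^\zeta,\qquad \nu^{2L}\le m^{\zeta-1},\qquad \zeta\le\frac1{1+yM/\kappa^2}.
$$

In particular, $1-\zeta$ is bounded away from zero uniformly in $M$, so the last term in the brackets of (13) is at most $C/m$. The error is therefore at most $Cm^\zeta/N$, which is the claim. ∎
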